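\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\E{\mathbb{E}}\def\Pr{\mathbb{P}}\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}\def\cP{\mathcal{P}}\def\cU{\mathcal{U}}\def\cE{\mathcal{E}}
\def\ls{\lambda^\star}\def\ts{\theta^\star}\def\Fs{F^\star}
\def\hpi{\widehat\pi}\def\hm{\widehat m}\def\hS{\widehat\Sigma}
\def\hG{\widehat G}\def\hl{\widehat\lambda}\def\eps{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\prem}{prem}

\title{The Price of Satisfying Many Data-Dependent Constraints\\ Is an Optimal Transport Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
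A model trained under expected value constraints must give up some accuracy if it is to satisfy all of them at test time with probability $1-\alpha$. We determine how much, over all methods and with the exact constant, for problems whose solution and Lagrange multiplier are stable. The number of constraints may be exponential in a power of the sample size, and their dependence is arbitrary. Up to a bounded additive term, the normalized price is the value of an optimal transport problem between the multiplier and the Gaussian vector of constraint errors. It is therefore governed by majorizing measures. The lower bound is non-asymptotic. It is attained by a reduction to unconstrained learning whose feasibility guarantee holds in finite samples for every distribution, model class and learner.
\end{abstract}

\section{Motivation}

Training problems often come with a long list of side conditions. Here are two examples.

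\paragraph{Service levels} A retailer must keep the expected shortfall of every product below a tolerance. There may be far more products than days of sales data.

\paragraph{Quotas} A selection rule must reach the applicants below every income cutoff at a prescribed rate. Each cutoff gives a constraint, and neighboring constraints are almost identical.

\medskip
Both are instances of
\begin{equation}\label{eq:problem}
\Fs=\inf_\pi\big\{F(\pi):G_k(\pi)\le0,\ k\in[K]\big\},\qquad F(\pi)=\E_Pf(\pi;Z),\quad G_k(\pi)=\E_Pg_k(\pi;Z),
\end{equation}
where $\pi$ is a possibly randomized model and $P$ is seen only through $n$ IID samples. For smooth problems of fixed size, Xue, Sun and Yurochkin \cite{xue} showed that the sample average approximation (SAA) violates each active constraint about half the time. They also showed that distributionally robust constraints restore any prescribed probability of satisfaction. Their reason for seeking an exact probability is that a conservative method wastes accuracy. But many methods have the same probability of satisfaction and different costs. The underlying question is thus: \emph{what is the least cost at which any method can satisfy all the constraints with probability $1-\alpha$?}

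We answer this question. Let $(\ts,\ls)$ be the primal-dual solution, let $\Sigma$ be the covariance matrix of $(g_k(\ts;Z))_{k\in[K]}$, and let $\xi\sim N(0,\Sigma)$. Write $\sigma_k^2=\Sigma_{kk}$ and $\Phi_\Sigma(m)=\Pr\{\xi\le m\}$. The least additional cost is $\Pi_\alpha/\sqrt n$, where
\begin{equation}\label{eq:price}
\Pi_\alpha=\inf\big\{\ls\cdot m:\ m\in\R^K,\ \Phi_\Sigma(m)\ge1-\alpha\big\}.
\end{equation}
With $S=\sum_k\ls_k\sigma_k$, the minimax excess risk of a feasible model is, to first order,
\begin{equation}\label{eq:headline}
\frac S{\sqrt n}\big(W+O(1)\big),\qquad W=\sup\Big\{\E\frac{\xi_J}{\sigma_J}:\ \Pr\{J=k\}=\frac{\ls_k\sigma_k}S\text{ for all }k\Big\}.
\end{equation}
The supremum is over couplings of the random index $J$ with $\xi$, and the $O(1)$ term does not depend on $K$ or $\Sigma$. The transport value $W$ ranges from $0$ to about $\sqrt{2\log K}$. The result has three main features.
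\begin{enumerate}
\item \textbf{optimal among all methods:} The lower bound assumes nothing about the method, and it matches the upper bound up to a vanishing additive error.
\item \textbf{many constraints:} Both bounds are non-asymptotic and allow $\log K$ to be a power of $n$.
\item \textbf{black box:} The optimal method only calls an unconstrained learner. It needs no smoothness, convexity or knowledge of the active set.
\end{enumerate}
Section \ref{sec:price} states the two bounds and the algorithm. Section \ref{sec:transport} derives \eqref{eq:headline}. Section \ref{sec:applications} treats the two examples, and Section \ref{sec:summary} discusses limitations. The proofs are in the appendices.

\subsection{Related work}

The closest work is \cite{xue}, which computes the limiting probability of satisfaction for given uncertainty radii, a fixed number of constraints and a smooth parametric model. It does not study cost. Lam \cite{lam} calibrates radii uniformly over the decision space. Lam and Qian \cite{lamqian}, and recently Lan, Wang and Lam \cite{lan}, validate a low-dimensional path of candidate solutions and prove optimality along that path. Gupta \cite{gupta} compares the sizes of ambiguity sets that give Bayesian guarantees. Data splitting \cite{woodworth,cotter,thomas} gives feasibility guarantees that do not depend on the model class, and we follow \cite{thomas} in allowing a method to abstain. None of these results determines the cost of the best possible method.

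On the side of lower bounds, Sun \cite{sun} shows that feasibility and efficiency can conflict under an estimated budget constraint. Local minimax theory for estimating the solution of a constrained problem appears in \cite{duchiruan,khamaru}. We know of no earlier sharp bound on the cost of feasibility when the number of constraints grows.

Several ingredients are borrowed. Program \eqref{eq:price} is a one-sided version of the problem of finding a Gaussian confidence band of least weighted width \cite{freyberger,olea}. The functional $W$ and its connection with majorizing measures are due to Fernique and Talagrand \cite{fernique,talagrand}; see also \cite{bednorz}. Our algorithm combines the reduction of Agarwal et al.\ \cite{agarwal} with a control variate as in \cite{johnson} and a second-order regret bound as in \cite{cesa}. Our lower bound follows the Bayesian approach of H\'ajek and Le Cam. Local asymptotic normality is unavailable when $K\gg n$, so we use the infinite divisibility of the gamma variables behind a Dirichlet posterior, together with the smoothing argument of \cite{cck}.

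\section{The price of expected value constraints}\label{sec:price}

Let $\Theta$ be any set of models, and let $g_0=f,g_1,\dots,g_K:\Theta\times\mathcal Z\to[-1,1]$. Write $g=(g_1,\dots,g_K)$. All maps are assumed measurable. A randomized model $\pi$ is a finitely supported distribution on $\Theta$, and $g_k(\pi;z)=\int g_k(\theta;z)\,d\pi(\theta)$. (In a convex problem, the mean of $\pi$ does at least as well as $\pi$.) A \emph{method} is any randomized rule that maps the sample to some $\hpi$ or abstains.

Fix $\alpha\in(0,\frac12)$ and $B\ge1$. Constants $C$ depend only on $\alpha$ and $B$. One parameter $\delta$ controls all errors. Throughout,
\begin{equation}\label{eq:standing}
0<\delta\le\delta_0(\alpha,B),\qquad\log(2K)\le1/\delta,\qquad n\ge\delta^{-40},
\end{equation}
where $\delta_0$ is sufficiently small. We have not optimized any exponent. Inequalities, squares and the addition of scalars act on vectors coordinatewise. We write $\|\cdot\|$ for the $L^2(P)$ norm and $P_n$ for the empirical distribution.

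Let $L(\theta,\lambda)=F(\theta)+\lambda\cdot G(\theta)$, $q(\lambda)=\inf_\theta L(\theta,\lambda)$ and $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le B\}$. Fix a model $\ts$, a vector $\ls\ge0$ with $\|\ls\|_1\le B-1$, and a covariance matrix $\Sigma$ with all $\sigma_k\le1$. The rescaled primal and dual gaps are
\[
\Gamma(\theta)=\sqrt n\{L(\theta,\ls)-q(\ls)\}\ge0,\qquad\Delta(\lambda)=\sqrt n\{\Fs-q(\lambda)\}\ge0.
\]
We measure distance from $\ts$ by
\[
r_k(\theta)=\|g_k(\theta)-g_k(\ts)\|,\qquad R(\theta)=r_0(\theta)^2+\textstyle\sum_{k\ge1}\ls_kr_k(\theta)^2.
\]
We measure distance from $\ls$ so that moving mass between similar constraints is cheap. Put $d_{kl}=n^{-1/4}+\sup_\theta\|g_k(\theta)-g_l(\theta)\|$ and
\[
\cU=\{u\in[-1,1]^K:|u_k-u_l|\le d_{kl}\text{ for all }k,l\},\qquad x(\lambda)=\sup_{u\in\cU}(\lambda-\ls)\cdot u\le\|\lambda-\ls\|_1.
\]
We call $P$ \emph{$\eps$-regular} if the following hold.
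\begin{enumerate}
\item \textbf{duality:} $\Delta(\ls)\le\eps$.
\item \textbf{covariance:} $\Cov_Pg(\ts;Z)$ is entrywise within $\eps$ of $\Sigma$.
\item \textbf{primal stability:} $R(\theta)\le\eps(1+\Gamma(\theta))$ for all $\theta\in\Theta$.
\item \textbf{dual stability:} $x(\lambda)\le\eps(1+\Delta(\lambda))$ for all $\lambda\in\Lambda$.
\end{enumerate}
Let $\cP$ be the set of $\delta^{20}$-regular distributions.

These conditions quantify uniqueness. Consider a fixed problem without a duality gap, in which $\ls$ is the only multiplier and $R(\theta)\to0$ along every minimizing sequence of $L(\cdot,\ls)$. Take $\Sigma=\Cov_Pg(\ts;Z)$. For each $\eps>0$, the unscaled gaps are bounded away from zero on $\{R>\eps\}$ and on $\{\|\lambda-\ls\|_1>\eps\}$, respectively. Hence $P$ is $\eps$-regular for all large $n$.

In a smooth problem of fixed size, the excess risk of the SAA is $\ls\cdot(P_n-P)g(\ts)$ to first order, a term of mean zero. The \emph{premium} of a method is what it pays on top of this:
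\begin{equation}\label{eq:premium}
\prem_P(\hpi)=\sqrt n\big\{F(\hpi)-\Fs-\ls\cdot(P_n-P)g(\ts)\big\}.
\end{equation}
Abstaining has premium $+\infty$. Corollary \ref{cor:minimax} restates our results for the excess risk itself.

A \emph{learner} uses $N=\lceil\delta^5n\rceil$ samples to build a map $\cA:\Lambda\to\Theta$ that tries to minimize $L(\cdot,\lambda)$. Let $\|\theta-\theta'\|_\lambda=\sum_{k=0}^K\lambda_k\|g_k(\theta)-g_k(\theta')\|$, with $\lambda_0=1$. We call $\cA$ \emph{accurate} if
\begin{equation}\label{eq:accurate}
L(\cA(\lambda),\lambda)\le L(\theta,\lambda)+n^{-1/2}\big\{\delta^2+\delta^{-8}\|\cA(\lambda)-\theta\|_\lambda\big\}\quad\text{for all }\lambda\in\Lambda,\ \theta\in\Theta.
\end{equation}
Any learner with excess risk at most $\delta^2/\sqrt n$ is accurate. So is empirical risk minimization (ERM) over classes of moderate size (Lemma \ref{lem:erm}).

\begin{theorem}[upper bound]\label{thm:upper}
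Algorithm \ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] For every distribution, model class and learner, the probability that it returns a model violating some constraint in \eqref{eq:problem} is at most $\alpha$.
\item[(b)] Let $P\in\cP$, and let $\cA$ be accurate with probability at least $1-\delta$. With probability at least $1-2\delta$, the algorithm returns a model with $\prem_P(\hpi)\le\Pi_\alpha+C\delta$.
\end{enumerate}
\end{theorem}

The algorithm is not told $\ts$, $\ls$ or $\Sigma$. The next theorem applies even to methods that know all three. It bounds the whole trade-off between reliability and cost by the curve
\[
p(c)=\sup\{\Phi_\Sigma(m):\ls\cdot m\le c\}.
\]

\begin{theorem}[lower bound]\label{thm:lower}
Let $P_0$ be $\eps_0$-regular, and let $D\ge1$ satisfy $D(\eps_0+n^{-1/2})\le\delta^{50}$. Assume one of the following.
\begin{enumerate}
\item[(i)] Each class $\{g_k(\theta):\theta\in\Theta\}$, $0\le k\le K$, has a $1/n$-net of size at most $e^D$ in the supremum norm.
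\item[(ii)] There is a partition of $\mathcal Z$ into at most $D$ cells such that each $g_k(\ts)$, $k\in[K]$, is within $\delta^5$ in $L^2(P_0)$ of its cellwise average.
\end{enumerate}
Then for every method and every $c\in\R$ there is a $P\in\cP$ under which
\[
\Pr\big\{G(\hpi)\le0\text{ and }\prem_P(\hpi)\le c\big\}\le p(c+C\delta)+C\delta.
\]
\end{theorem}

The distribution $P$ is a small reweighting of $P_0$, so the bound is local to the given problem. Condition (i) leaves the dependence among the constraints free. Condition (ii) leaves the model class free.

\begin{corollary}\label{cor:price}
Assume the conditions of Theorem \ref{thm:lower}.
\begin{enumerate}
\item[(a)] Suppose that, under every $P\in\cP$, a method returns an infeasible model with probability at most $\alpha$ and has premium at most $c$ with probability at least $1-2\delta$. Then $c\ge\Pi_\alpha-C\delta$.
\item[(b)] Suppose that $S>0$ and that $\cA$ is accurate with probability at least $1-\delta$ under every $P\in\cP$. Then Algorithm \ref{alg} meets the requirements of (a) with $c=\Pi_\alpha+C\delta$. It is also calibrated: its worst-case probability over $\cP$ of returning a feasible model is within $C(\delta+\sqrt\delta/S)$ of $1-\alpha$.
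\end{enumerate}
\end{corollary}

\subsection{A dual ascent algorithm that attains \eqref{eq:price}}

An optimal constant requires nearly all the data for estimating the constraints. A guarantee for arbitrary models requires that they be evaluated on data they were not fitted to. We meet both needs by spending nearly all the data on a single pilot model. Only the differences between the pilot and later models are estimated from a small fresh block, and these differences have small variance.

Given a block $Z_1,\dots,Z_N$ and a feedback function $y(\theta;z)\in\R^K$, the routine \textsc{Ascend} sets $\eta=\delta^{-8}/\sqrt n$ and computes, for $t=1,\dots,N$,
\[
\lambda_{tk}=\frac{B\exp(\eta\sum_{s<t}y_{sk})}{1+\sum_l\exp(\eta\sum_{s<t}y_{sl})},\qquad\theta_t=\cA(\lambda_t),\qquad y_t=y(\theta_t;Z_t).
\]
It returns the uniform mixture $\bar\pi$ of the $\theta_t$, and the averages $\bar\lambda$ and $\bar y$.

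\begin{algorithm}[h]
\caption{Dual ascent with optimal margins}\label{alg}
\begin{algorithmic}[1]
\State Split the sample into four blocks of size $N$ and a main block of size $n'=n-4N$.
\State Train $\cA$ on block 1.
\State Run \textsc{Ascend} on block 2 with $y=g$. Set $\pi_0=\bar\pi$ and $\hl=\bar\lambda$.
\State Let $\hS$ be the empirical covariance of $g(\pi_0;Z)$ on block 3, and $\widehat d_{kl}^{\,2}=\hS_{kk}+\hS_{ll}-2\hS_{kl}$.
\State Let $\hm$ minimize $\hl\cdot m$ subject to $\Phi_{\hS}(m)\ge1-\alpha+\delta$, $0\le m\le1/\delta$ and $|m_k-m_l|\le\widehat d_{kl}/\delta$.
\State Let $\hG$ be the mean of $g(\pi_0;Z)$ on the main block, and $b=\hG+(\hm+3\delta)/\sqrt n$.
\State Run \textsc{Ascend} on block 4 with $y=b+\zeta+\eta\zeta^2$, where $\zeta=g(\theta;z)-g(\pi_0;z)$. Set $\hpi=\bar\pi$.
\State Return $\hpi$ if $\bar y\le\delta/\sqrt n$. Otherwise abstain.
\end{algorithmic}
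\end{algorithm}

The program in line 5 is convex because $\Phi_{\hS}$ is log-concave. The constant vector $1/\delta$ is feasible for it. The term $\eta\zeta^2$ charges each constraint for its observed distance from the pilot. This makes line 8 a valid certificate without any regularity.

\section{The price as a transport cost}\label{sec:transport}

We now evaluate $\Pi_\alpha$. Assume $S>0$, and discard the constraints with $\sigma_k=0$, which need no margin. Put $U_k=\xi_k/\sigma_k$ and $w_k=\ls_k\sigma_k/S$. Let $z_\alpha$ be the standard normal $1-\alpha$ quantile. For a probability measure $\mu$ on the constraints, let
\[
I(\mu,k)=\int_0^2\sqrt{-\log\mu\{l:\E(U_k-U_l)^2\le s^2\}}\,ds.
\]

\begin{theorem}\label{thm:transport}
For every $K$, $\ls$ and $\Sigma$:
\begin{enumerate}
\item[(a)] $\max\{z_\alpha,W-1\}\le\Pi_\alpha/S\le W+z_\alpha$. This also holds for $\alpha=\frac12$.
\item[(b)] $\Pi_\alpha/S$ equals $1+\inf_\mu\sum_kw_kI(\mu,k)$ up to a factor depending only on $\alpha$.
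\item[(c)] If $\Sigma$ is diagonal, then $-3\le\Pi_\alpha/S-\sum_kw_k\sqrt{2\log(1/w_k)}\le\sqrt{2\log(1/\alpha)}$.
\end{enumerate}
\end{theorem}

\begin{corollary}[minimax excess risk]\label{cor:minimax}
Let $e^\star$ be the infimum of the numbers $e$ for which some method satisfies
\[
\inf_{P\in\cP}\Pr\big\{G(\hpi)\le0\text{ and }F(\hpi)\le\Fs+e/\sqrt n\big\}\ge1-\alpha.
\]
Under the conditions of Corollary \ref{cor:price}(b), $|e^\star-SW|\le C(S+\delta)$.
\end{corollary}

We draw three conclusions.
\begin{enumerate}
\item The maximum of $W$ over the weights $w$ is $\E\max_kU_k$, attained when $w$ is the law of the maximizing index. Uniform convergence over the constraints thus gives the price for the least favorable multiplier.
\item For other multipliers it can be far off. If $\Sigma$ is diagonal and $w_k\propto k^{-2}$, then $\Pi_\alpha=O(S)$. Giving every constraint the same standardized margin costs about $S\sqrt{2\log K}$, even if that margin is exactly calibrated. It needs order $\log K$ times more data for the same excess risk.
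\item In a fixed convex problem satisfying the assumptions of \cite{xue}, their expansion shows that radii $\rho_k$ give the limiting premium $\sum_k\ls_k\sigma_k\sqrt{\rho_k}$. Their method is therefore optimal exactly when the margins $\sigma_k\sqrt{\rho_k}$ solve \eqref{eq:price}.
\end{enumerate}

\section{Applications}\label{sec:applications}

In this section $\beta\in(0,\frac12)$ is fixed, and constants may also depend on it. They do not depend on $K$.

\subsection{Service levels for more products than samples}

Let the demand $Z\in[0,1]^K$ have marginal densities in $[\beta,1/\beta]$ and arbitrary dependence. For stock levels $\theta\in[0,1]^K$, let
\[
f(\theta)=\textstyle\sum_kc_k\theta_k,\qquad g_k(\theta;Z)=(Z_k-\theta_k)_+-e_k,
\]
where $c_k>0$ and $\sum_kc_k=1$. Suppose that the root $\ts_k$ of $G_k$ lies in $[\beta,1-\beta]$. The multiplier is $\ls_k=c_k/\Pr\{Z_k>\ts_k\}$, and we take $B=1+\beta^{-2}$.

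\begin{proposition}\label{prop:news}
This problem is $Cn^{-1/4}$-regular and satisfies (i) with $D=\log(n+1)$.
\end{proposition}

For large $n$, all the preceding results therefore hold with ERM as the learner, $\delta=n^{-1/201}$, and any $K\le\frac12\exp(n^{1/201})$. For example, with $K\to\infty$ identical products and independent demands, the minimax excess cost is $(1+o(1))S\sqrt{2\log K/n}$.

\subsection{Fair classification with a quota at every cutoff}

Let $Z=(X,Y)$ with $Y\in\{0,1\}$, and let $X$ contain an income percentile $A$ that is uniform on $[0,1]$. Let $\Theta$ consist of \emph{all} binary classifiers, and let
\[
f(\theta;Z)=\mathbf1\{\theta(X)\ne Y\},\qquad g_k(\theta;Z)=e(t_k)-\theta(X)\mathbf1\{A\le t_k\}.
\]
Here $t_k\in[\beta,1]$, and the quota $e:[\beta,1]\to[0,1]$ is $1$-Lipschitz. A grid of mesh $1/n$, with the quota raised by $2/n$, enforces the whole continuum of cutoffs. Suppose that, given $A$, the score $s(X)=1-2\Pr\{Y=1\mid X\}$ has a density in $[\beta,1/\beta]$ on $[-1,1]$. Suppose also that $q(\ls)=\Fs$ for some $\ls\ge0$ with $\|\ls\|_1\le1-\beta$, and take $B=2$.

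\begin{proposition}\label{prop:quota}
For every grid, this problem is $Cn^{-1/8}$-regular and satisfies (ii) with $D=C\delta^{-10}$. The plug-in learner based on an estimate $\widehat s$ is accurate whenever $\|\widehat s-s\|_\infty\le\delta n^{-1/4}\sqrt{\beta/2}$.
\end{proposition}

Both theorems then apply for large $n$ with $\delta=n^{-1/481}$, although the SAA over this class can simply memorize the sample. Here $\xi$ is a Brownian bridge sampled at the times $\Pr\{\ts(X)=1,A\le t_k\}$. The price is the least $\ls$-integral of a boundary that this bridge stays below with probability $1-\alpha$.

\section{Summary and discussion}\label{sec:summary}

For stable problems, the cost of satisfying all constraints with a prescribed probability depends, to first order, only on the multiplier and on the covariance of the constraints at the solution. We computed this cost, identified it with a transport value, and attained it with a method whose feasibility guarantee needs only bounded functions.

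The exponents in \eqref{eq:standing} are large, so Algorithm \ref{alg} establishes what is possible and is not tuned for practice. Its cost guarantee requires an accurate learner and a regular problem. Without these it remains valid but may abstain. We have not determined the price when the Lagrangian has several distinct minimizers or the multiplier is far from unique.

\appendix

\section{Preliminary lemmas}

We use two Gaussian facts. First, by \eqref{eq:standing}, any $(2K)^2$ centered Gaussian variables all lie within $1/\delta$ standard deviations of zero with probability at least $1-\delta^2$. We call this the \emph{tail bound}. Second, let $H$ be a $1$-Lipschitz function of a standard Gaussian vector, such as $\max_k(\xi_k-m_k)$. With $\Phi$ the standard normal distribution function, the isoperimetric inequality gives
\begin{equation}\label{eq:iso}
\Pr\{H\le s+t\}\ge\Phi\big(\Phi^{-1}(\Pr\{H\le s\})+t\big),\qquad t\ge0.
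\end{equation}
In particular, changing $\alpha$ by $O(\delta)$ changes $\Pi_\alpha$ by $O(\delta)$.

We extend $\Gamma$, $R$ and $r_k^2$ linearly to mixtures. Primal stability then holds for mixtures, and $\|g_k(\pi)-g_k(\ts)\|\le\int r_k\,d\pi\le r_k(\pi)$. We write $r=(r_1,\dots,r_K)$.

\begin{lemma}\label{lem:clt}
Let $Y_1,\dots,Y_M\in\R^K$ be IID and centered, with $M\ge\delta^{-17}$ and $\E\|Y_1\|_\infty^3\le C\delta^{-3/2}$. Suppose that $\Cov Y_1$ is entrywise within $C\delta^5$ of a covariance matrix $\Sigma'$ with diagonal at most $1$. Then, for all $m$,
\[
\Phi_{\Sigma'}(m-\delta)-C\delta^2\le\Pr\big\{M^{-1/2}\textstyle\sum_iY_i\le m\big\}\le\Phi_{\Sigma'}(m+\delta)+C\delta^2.
\]
\end{lemma}
\begin{proof}
The function $s(y)=\frac{\delta^2}2\log\sum_k\exp\{2(y_k-m_k)/\delta^2\}$ exceeds $\max_k(y_k-m_k)$ by an amount in $[0,\delta/2]$. Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. Then $h=\psi(s/\delta)$ lies between the indicators of $\{y\le m\}$ and $\{y\le m+\delta\}$. The absolute values of its second partial derivatives sum to at most $C\delta^{-3}$, and those of its third to at most $C\delta^{-5}$.

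Replace the $Y_i$ one at a time by independent $N(0,\Sigma')$ vectors, which obey the same moment bound. By Taylor's formula, the expectation of $h$ changes in total by at most $C\delta^{-3}\delta^5+C\delta^{-13/2}M^{-1/2}\le C\delta^2$. This gives the upper bound. Using $m-\delta$ in place of $m$ gives the lower bound.
\end{proof}

With Gaussian $Y_i$, the lemma also compares two Gaussian laws whose covariances are close.

\begin{lemma}\label{lem:perturb}
Let $P$ be $\eps$-regular, let $\kappa\ge1$, and suppose that $\tau=\kappa\sqrt{B\eps}\le\frac18$. For all $\theta$ and $\lambda\in\Lambda$,
\begin{gather}
\kappa\|\theta-\ts\|_\lambda\le\tau(1+\Gamma(\theta))+2\kappa x(\lambda),\label{eq:dist}\\
\inf_{\theta'}\big\{\sqrt n(L(\theta',\lambda)-\Fs)+\kappa\|\theta'-\ts\|_\lambda\big\}\le4\tau-\frac{x(\lambda)}{2\sqrt\eps}.\label{eq:perturb}
\end{gather}
\end{lemma}
\begin{proof}
Since $r(\theta)\in2\cU$, Cauchy--Schwarz gives $\|\theta-\ts\|_\lambda\le\sqrt{BR(\theta)}+2x(\lambda)$. Primal stability yields \eqref{eq:dist}. Put $\lambda'=(\lambda+\tau\ls)/(1+\tau)\in\Lambda$. Then
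\[
\inf_{\theta'}\big\{\sqrt n(L(\theta',\lambda)-\Fs)+\tau\Gamma(\theta')\big\}=\tau\Delta(\ls)-(1+\tau)\Delta(\lambda').
\]
Since $x(\lambda')=x(\lambda)/(1+\tau)$, dual stability gives $(1+\tau)\Delta(\lambda')\ge x(\lambda)/\eps-2$. The left side is nonnegative and $\eps\le1$, so it is also at least $x(\lambda)/\sqrt\eps-2\sqrt\eps$. Combine this with \eqref{eq:dist}, $\Delta(\ls)\le1$, $\sqrt\eps\le\tau$ and $2\kappa\le1/(4\sqrt\eps)$.
\end{proof}

\begin{lemma}\label{lem:erm}
Suppose that (i) holds with $D\le\delta^{-10}$. Under every $P$, minimizing the empirical Lagrangian on block 1 to within $1/n$ gives an accurate $\cA$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Apply Bernstein's inequality and a union bound over $k$ and over pairs of net points. With probability at least $1-\delta$, the empirical mean of every $\varphi=g_k(\theta)-g_k(\theta')$ has error at most
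\[
C\big(\|\varphi\|\sqrt{\delta^{-10}/N}+\delta^{-10}/N\big)\le Cn^{-1/2}\big(\delta^{-15/2}\|\varphi\|+\delta^5\big).
\]
Summing with weights $\lambda_k$ gives \eqref{eq:accurate}.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

Put $\eps=\delta^{20}$ and $\kappa=\sqrt n\,\eta=\delta^{-8}$. Then $\eta\le\delta^{12}$, $\sqrt n/(\eta N)\le\delta^3$ and $\tau=\sqrt B\delta^2$. In a run of \textsc{Ascend}, $\E_t$ denotes expectation given all data used before step $t$, and $\avg$ denotes the average over $t$.

\subsection{Feasibility}

Condition on blocks 1 and 2. By Hoeffding's inequality, with probability at least $1-\delta^2$,
\begin{equation}\label{eq:cov}
\hS\text{ is entrywise within }\delta^5\text{ of }\Cov_Pg(\pi_0;Z).
\end{equation}
Condition also on block 3, and apply Lemma \ref{lem:clt} to the vectors $\sqrt{n/n'}\{G(\pi_0)-g(\pi_0;Z_i)\}$ of the main block. Since $n/n'\le1+C\delta^5$, with overall probability at least $1-\alpha+\delta-C\delta^2$ we have
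\begin{equation}\label{eq:pilot}
G(\pi_0)\le\hG+(\hm+\delta)/\sqrt n=b-2\delta/\sqrt n.
\end{equation}
For $|s|\le\frac12$ we have $e^{-s-s^2}\le1-s$. Hence, for each $k$, the partial products of $\exp\{\eta(\E_t\zeta_{tk}-\zeta_{tk}-\eta\zeta_{tk}^2)\}$ form a supermartingale. By Markov's inequality and a union bound, with probability at least $1-\delta^2$,
\[
G(\hpi)-G(\pi_0)=\avg\E_t\zeta_t\le\bar y-b+\frac{\log(K/\delta^2)}{\eta N}\le\bar y-b+\frac\delta{\sqrt n}.
\]
Together with \eqref{eq:pilot}, this gives $G(\hpi)\le\bar y-\delta/\sqrt n$. So any model returned in line 8 is feasible, outside an event of probability at most $\alpha-\delta+C\delta^2\le\alpha$. This proves (a).

\subsection{A bound for \textsc{Ascend}}

Let $X_t$ be adapted with $|\eta X_t|\le1$. Then $\E_te^{\eta X_t}\le\exp(\eta\E_tX_t+\eta^2\E_tX_t^2)$. Hence, with probability at least $1-\delta^2$,
\begin{equation}\label{eq:freedman}
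\sqrt n\avg X_t\le\avg\big(\sqrt n\,\E_tX_t+\kappa\E_tX_t^2\big)+2\delta^2.
\end{equation}

\begin{lemma}\label{lem:ascend}
Let $P\in\cP$ and let $\cA$ be accurate. Suppose that the feedback satisfies
\[
\|y_t\|_\infty\le4,\qquad\E_t(y_{tk}-y_{tl})^2\le Cd_{kl}^2,\qquad\sqrt n\{\E_ty_t-G(\theta_t)\}\in C\kappa\,\cU.
\]
Put $Q=\sqrt n\max_{\lambda\in\Lambda}(\lambda-\ls)\cdot\bar y\ge0$ and $V=\avg\ls\cdot\E_ty_t^2$. With probability at least $1-\delta^2$,
\[
Q+\tfrac12\Gamma(\bar\pi)+\frac{x(\bar\lambda)}{4\sqrt\eps}\le C\delta^2+C\kappa V.
\]
\end{lemma}
\begin{proof}
Let $\Psi_t$ be the denominator of $\lambda_t$. The inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives $\log(\Psi_{t+1}/\Psi_t)\le\frac\eta B\lambda_t\cdot(y_t+\eta y_t^2)$. Also $\Psi_1=K+1$, and $\log\Psi_{N+1}\ge\frac{\eta N}B\lambda\cdot\bar y$ for all $\lambda\in\Lambda$. Therefore
\[
Q\le\sqrt n\avg X_t+B\delta^2,\qquad X_t=(\lambda_t-\ls)\cdot y_t+\eta\lambda_t\cdot y_t^2.
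\]
Write $x_t=x(\lambda_t)\le2B$. The hypotheses give $\E_ty_t^2\in C\cU$, and $\E_t[hy_t]\in C\cU$ for every scalar $h$ with $\E_th^2\le1$. Thus
\[
\lambda_t\cdot\E_ty_t^2\le\ls\cdot\E_ty_t^2+Cx_t,\qquad\E_t\{(\lambda_t-\ls)\cdot y_t\}^2\le Cx_t^2.
\]
It follows that
\[
\sqrt n\,\E_tX_t+\kappa\E_tX_t^2\le\sqrt n(\lambda_t-\ls)\cdot G(\theta_t)+C\kappa(x_t+\ls\cdot\E_ty_t^2).
\]
The first term on the right equals $\sqrt n\{L(\theta_t,\lambda_t)-\Fs\}-\Gamma(\theta_t)+\Delta(\ls)$. By \eqref{eq:accurate}, the triangle inequality and Lemma \ref{lem:perturb},
\[
\sqrt n\{L(\theta_t,\lambda_t)-\Fs\}\le\delta^2+5\tau+\tau\Gamma(\theta_t)+2\kappa x_t-\frac{x_t}{2\sqrt\eps}.
\]
We have $C\kappa\le1/(4\sqrt\eps)$ for small $\delta$. Now apply \eqref{eq:freedman} and the convexity of $x$.
\end{proof}

\subsection{Cost}

Condition on an accurate $\cA$. Each step below discards an event of probability at most $C\delta^2$.

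\emph{Step 1: the pilot.} Lemma \ref{lem:ascend} applies to line 3 with $V\le B$. Hence $\Gamma(\pi_0)\le C\kappa$, and
\begin{equation}\label{eq:pilotgood}
x(\hl)\le C\delta^2,\qquad R(\pi_0)\le C\delta^{12}.
\end{equation}

\emph{Step 2: the margin.} Bernstein's inequality gives $\widehat d_{kl}^{\,2}\le2d_{kl}^2+C/(\delta N)\le4d_{kl}^2$ for all $k,l$. So every $m$ that is feasible in line 5 lies in $(2/\delta)\cU$, and satisfies $|(\hl-\ls)\cdot m|\le C\delta$.

We construct a cheap feasible point. By \eqref{eq:iso}, there is an $m$ with $\Phi_\Sigma(m)\ge1-\alpha+2\delta$ and $\ls\cdot m\le\Pi_\alpha+C\delta$. It is nonnegative because $\alpha<\frac12$. Take a centered Gaussian vector with the joint covariance of $(g(\ts),g(\pi_0))$. The difference of its two $k$th coordinates has standard deviation at most $r_k(\pi_0)$. Apply Lemma \ref{lem:clt} with the covariance condition, then the tail bound, then Lemma \ref{lem:clt} with \eqref{eq:cov}. This shows that $m'=m+2\delta+r(\pi_0)/\delta$ satisfies $\Phi_{\hS}(m')\ge1-\alpha+2\delta-C\delta^2$. Put
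\[
m''_k=\min\big\{1/\delta,\ \min\nolimits_l(m'_l+\widehat d_{kl}/\delta)\big\}\le m'_k.
\]
The tail bound gives $\Phi_{\hS}(m'')\ge\Phi_{\hS}(m')-\delta^2$, so $m''$ is feasible in line 5. Since $\ls\cdot r(\pi_0)\le\sqrt{BR(\pi_0)}\le C\delta^6$, the optimality of $\hm$ yields
\begin{equation}\label{eq:margin}
\ls\cdot\hm\le\ls\cdot m''+C\delta\le\Pi_\alpha+C\delta.
\end{equation}

\emph{Step 3: the second run.} Put $u=b-G(\pi_0)$. Apply Bernstein's inequality to the functions $g_k(\pi_0)$ and their differences. It gives $\sqrt n\{\hG-G(\pi_0)\}\in(C/\delta)\cU$, and hence $\sqrt n\,u\in\kappa\,\cU$ and $b\in2\cU$. Moreover,
\[
\E_ty_t=G(\theta_t)+u+\eta\E_t\zeta_t^2,\qquad\E_t(\zeta_{tk}-\zeta_{tl})^2\le4d_{kl}^2,\qquad\E_t\zeta_t^2\in8\cU.
\]
So Lemma \ref{lem:ascend} applies to line 7.

To bound $V$, take a feasible $\pi$ with $\sqrt n(F(\pi)-\Fs)\le\eps$. Then
\[
\Gamma(\pi)+\sqrt n\,\ls\cdot|G(\pi)|=\sqrt n\{F(\pi)-q(\ls)\}\le2\eps.
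\]
Primal stability and \eqref{eq:pilotgood} now give
\[
\ls\cdot b^2\le C\{\ls\cdot G(\pi)^2+R(\pi)+R(\pi_0)+\eta^2\}\le C\delta^{12}.
\]
Also $\ls\cdot\E_t\zeta_t^2\le2R(\theta_t)+2R(\pi_0)$. Therefore both $V$ and $\avg\ls\cdot\E_t\zeta_t^2$ are at most $C\delta^{12}+C\eps\Gamma(\hpi)$. In Lemma \ref{lem:ascend}, the term $C\kappa\eps\Gamma(\hpi)$ is absorbed by the left side. We obtain
\[
Q+\Gamma(\hpi)\le C\delta^2,\qquad V+\avg\ls\cdot\E_t\zeta_t^2\le C\delta^{12}.
\]
Adding a unit coordinate vector to $\ls$ gives a point of $\Lambda$. Hence $\sqrt n\max_k\bar y_k\le Q\le\delta$, and the algorithm does not abstain. Since $0\in\Lambda$, we also have $-\sqrt n\,\ls\cdot\bar y\le Q$. Inequality \eqref{eq:freedman} with $X_t=\ls\cdot y_t$ then gives $-\sqrt n\,\ls\cdot\{G(\hpi)+u\}\le C\delta^2$. Consequently
\begin{equation}\label{eq:cost}
\sqrt n\{F(\hpi)-\Fs\}\le\Gamma(\hpi)-\sqrt n\,\ls\cdot G(\hpi)\le\ls\cdot\hm+\sqrt n\,\ls\cdot\{\hG-G(\pi_0)\}+C\delta.
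\end{equation}

\emph{Step 4: the noise term.} In $\sqrt n\,\ls\cdot\{\hG-G(\pi_0)\}$, replace $\pi_0$ by $\ts$. Given $\pi_0$, the change is centered and has variance at most $CR(\pi_0)\le C\delta^{12}$. Next replace the main block by the whole sample. This change is centered and has variance at most $B^2(n/n'-1)\le C\delta^5$. By Chebyshev's inequality, both changes are at most $\delta$. Now \eqref{eq:margin} and \eqref{eq:cost} prove (b), with failure probability at most $\delta+C\delta^2\le2\delta$. \qed

\section{Proof of Theorem \ref{thm:lower}}

In this appendix, unmarked quantities refer to $P_0$, and those with subscript $P$ refer to $P$. We draw $P$ from a prior and show that it usually belongs to $\cP$. We then show that a method can succeed only if the posterior error lies below an observable margin $m$ with $\ls\cdot m\le c+2\delta$.

\emph{Step 1: the prior.} In case (ii), use the given partition. In case (i), divide $[-1,1]^K$ into cubes of side at most $\delta^5$ and take their preimages under $g(\ts;\cdot)$. Let $A_j$ be the cells of positive mass $p_j=P_0(A_j)$. Let $\bar g$ be the cellwise average of $g(\ts)$, with value $\bar g_j\in\R^K$ on $A_j$. In both cases, each coordinate of $g(\ts)-\bar g$ has norm at most $\delta^5$. Draw independent $\gamma_j\sim\operatorname{Gamma}(Np_j,1)$ and set
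\[
P=\frac{\sum_j\gamma_jP_0(\cdot\mid A_j)}{\sum_j\gamma_j}.
\]
Consider the following functions, all bounded by $4$:
\begin{itemize}
\item $g_k(\theta)-g_k(\ts)$ and its square, for all $\theta$ and $0\le k\le K$;
\item $(g_k(\theta)-g_l(\theta))^2$, for all $\theta$ and $k,l\in[K]$;
\item the coordinates of $g(\ts)$ and of $\bar g$, with their pairwise differences and products.
\end{itemize}
Let $a=C\delta^{-3}\sqrt{D/n}$. Let $\cE$ be the event that every such function $\varphi$ satisfies
\begin{equation}\label{eq:dev}
|(P-P_0)\varphi|\le a(\|\varphi\|+a).
\end{equation}
We claim that $\Pr(\cE)\ge1-\delta$. In case (ii), $\E\chi^2(P\|P_0)\le D/N$, and the claim follows from Markov's inequality and Cauchy--Schwarz.

In case (i), let $\varphi_j$ be the cell averages of $\varphi-P_0\varphi$. For $|t|\le\frac1{16}$,
\[
\log\E\exp\big(t\textstyle\sum_j\gamma_j\varphi_j\big)=-N\sum_jp_j\log(1-t\varphi_j)\le Nt^2\|\varphi\|^2.
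\]
So $|\sum_j\gamma_j\varphi_j|\le C(\|\varphi\|\sqrt{N\ell}+\ell)$ with probability at least $1-2e^{-\ell}$. Also $\sum_j\gamma_j\ge N/2$ with probability at least $1-4/N$. The functions above have a $C/n$-net of size at most $CK^2e^{2D}$. A union bound with $\ell=CD/\delta$ proves the claim.

\emph{Step 2: $P\in\cP$ on $\cE$.} Put $\kappa=a\sqrt n\ge1$ and $\tau=\kappa\sqrt{B\eps_0}$. The hypothesis on $D$ gives
\[
\tau\le C\delta^{22},\qquad\sqrt n\,a^2\le C\delta^{44},\qquad a\le n^{-1/4}\le\delta^{25}.
\]
Let $\omega=C\delta^{22}$, with $C$ large enough. Define
\[
v_0=(P-P_0)f(\ts),\qquad v=(P-P_0)g(\ts),\qquad F^\circ=\Fs+v_0+\ls\cdot v.
\]
By \eqref{eq:dev}, $v\in2a\,\cU$, and for all $\theta$ and $\lambda\in\Lambda$,
\[
\sqrt n\,|L_P(\theta,\lambda)-L(\theta,\lambda)-v_0-\lambda\cdot v|\le\kappa\|\theta-\ts\|_\lambda+C\delta^{44}.
\]
Apply Lemma \ref{lem:perturb} to $P_0$, and use $\sqrt n(\lambda-\ls)\cdot v\le2\kappa x(\lambda)\le x(\lambda)/(4\sqrt{\eps_0})$. This gives
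\begin{equation}\label{eq:two}
\sqrt n\{q_P(\lambda)-F^\circ\}\le\omega-\frac{x(\lambda)}{4\sqrt{\eps_0}},\qquad\sqrt n\{L_P(\theta,\ls)-F^\circ\}\ge\tfrac12\Gamma(\theta)-\omega.
\end{equation}
The all-ones vector lies in $\cU$, so $x(\lambda)\ge\|\lambda\|_1-\|\ls\|_1$. By \eqref{eq:two}, $q_P(\lambda)<q_P(\ls)$ for every $\lambda\in\Lambda$ with $\|\lambda\|_1\ge\|\ls\|_1+1$.

This implies Slater's condition under $P$. Otherwise, separation would give a probability vector $\nu$ with $\nu\cdot G_P(\theta)\ge0$ for all $\theta$, and then $q_P(\ls+\nu)\ge q_P(\ls)$. Strong duality over mixtures and the concavity of $q_P$ now give $\Fs_P=\sup_\Lambda q_P$. By \eqref{eq:two},
\begin{equation}\label{eq:value}
\sqrt n\,|\Fs_P-F^\circ|\le\omega,\quad\Delta_P(\ls)\le2\omega,\quad\Gamma\le2\Gamma_P+4\omega,\quad x\le4\sqrt{\eps_0}\,(\Delta_P+2\omega).
\end{equation}
If $|\varphi|\le2$ and $\varphi^2$ satisfies \eqref{eq:dev}, then $\|\varphi\|_P\le\|\varphi\|+a$. Hence $R_P\le2R+2Ba^2$ and $\cU_P\subset2\cU$, so $x_P\le2x$. The covariance of $g(\ts)$ changes entrywise by at most $Ca$. These bounds and \eqref{eq:value} give all four conditions with $\eps=\delta^{20}$.

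\emph{Step 3: every method chooses a margin.} Draw the sample from $P$ and run the method. Abstention never counts as a success, so define $\hpi$ arbitrarily in that case. Let $n_j$ be the cell counts, $M=N+n$ and $\bar p_j=(Np_j+n_j)/M$. Given the sample and the method's own randomness, the cell masses of $P$ are Dirichlet with parameters $M\bar p_j$. The posterior mean of $v$ is $\bar v=\frac nM(P_n-P_0)\bar g$. Define
\[
s_k=\kappa r_k(\hpi)+\sqrt n\,a^2\quad(0\le k\le K),\qquad m=s-\sqrt n\{G(\hpi)+\bar v\},
\]
where $s=(s_1,\dots,s_K)$. These quantities depend on $P_0$, the sample and $\hpi$, but not otherwise on $P$.

On $\cE$, inequality \eqref{eq:dev} gives $\sqrt n\,|(P-P_0)g_k(\hpi)-v_k|\le s_k$ for $0\le k\le K$. Therefore
\begin{equation}\label{eq:feas}
G_P(\hpi)\le0\quad\Longrightarrow\quad\sqrt n(v-\bar v)\le m.
\end{equation}
Let $T=\sqrt n\,\ls\cdot\{(P_n-P_0)g(\ts)-\bar v\}$. On $\cE$, the bound for $k=0$ and \eqref{eq:value} give
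\begin{align*}
\prem_P(\hpi)&\ge\sqrt n\{F(\hpi)-\Fs-\ls\cdot(P_n-P_0)g(\ts)\}-s_0-\omega\\
&=\ls\cdot m-T+\{\Gamma(\hpi)-s_0-\ls\cdot s\}-\Delta(\ls)-\omega.
\end{align*}
By primal stability, $s_0+\ls\cdot s\le\tau(1+\Gamma(\hpi))+B\sqrt n\,a^2\le\Gamma(\hpi)+\omega$. Thus
\begin{equation}\label{eq:pay}
\ls\cdot m\le\prem_P(\hpi)+T+3\omega.
\end{equation}
To bound $T$, write
\[
T=\sqrt n\,\ls\cdot P_n\{g(\ts)-\bar g\}+\sqrt n\,\tfrac NM\,\ls\cdot(P_n-P_0)\bar g.
\]
Given $P$, the first term is a sum of centered IID variables. The prior mean of $P$ is $P_0$, so this term has second moment at most $B^2\delta^{10}$. The second term has second moment at most $B^2n(N/M)^2(1/n+1/N)\le C\delta^5$. Hence $\Pr\{T>\delta\}\le C\delta^3$.

\emph{Step 4: the posterior is nearly Gaussian.} Let $\mu=\sum_j\bar p_j\bar g_j$. Take independent $\gamma_{ij}\sim\operatorname{Gamma}(\bar p_j,1)$ for $i\le M$. Put $Y_i=\sum_j\gamma_{ij}(\bar g_j-\mu)$ and $\gamma=\sum_{i,j}\gamma_{ij}$. By the additivity of gamma variables, the posterior law of $\sqrt n(v-\bar v)$ is that of
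\[
\frac M\gamma\,\Xi,\qquad\Xi=\frac1{\sqrt M}\sum_{i=1}^M\sqrt{\frac nM}\,Y_i.
\]
The $Y_i$ are IID and centered. However many cells there are, $\|Y_i\|_\infty$ is at most twice a standard exponential variable.

The covariance of $Y_i$ is that of $\bar g$ under $\bar p$. By Hoeffding's inequality and \eqref{eq:dev}, outside a set of samples of probability $C\delta$, the first and second moments of $\bar g$ under $\bar p$ are within $C\delta^5$ of those under $P_0$. For the remaining samples, $\frac nM\Cov Y_i$ is within $C\delta^5$ of $\Sigma$, and Lemma \ref{lem:clt} applies to $\pm\Xi$. With the tail bound, it gives $\|\Xi\|_\infty\le2/\delta$ with probability at least $1-C\delta^2$. Chebyshev's inequality gives $|M/\gamma-1|\le\delta^3$ with probability at least $1-C\delta^2$. For these samples, therefore,
\[
\Pr\{\sqrt n(v-\bar v)\le m\mid\text{sample},\hpi\}\le\Phi_\Sigma(m+2\delta)+C\delta^2\le p(\ls\cdot m+2B\delta)+C\delta^2.
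\]
By \eqref{eq:feas} and \eqref{eq:pay}, a success on $\cE\cap\{T\le\delta\}$ requires both $\sqrt n(v-\bar v)\le m$ and the observable event $\ls\cdot m\le c+2\delta$. Hence
\[
\Pr\big(\cE\cap\{G_P(\hpi)\le0,\ \prem_P(\hpi)\le c\}\big)\le p(c+C\delta)+C\delta.
\]
The event $\cE$ depends only on $P$, has probability at least $1-\delta$, and implies $P\in\cP$. So some $P\in\cP$ satisfies the stated bound. \qed

\section{Proof of Theorem \ref{thm:transport}}

Rescaling gives $\Pi_\alpha/S=\inf\{w\cdot t:\Pr\{U\le t\}\ge1-\alpha\}$. Call $t$ \emph{valid} if it satisfies this constraint. Every coordinate of a valid $t$ is at least $z_\alpha$.

(a) Put $H_t=\max_k(U_k-t_k)$. Kantorovich duality gives $W=\inf_t\{w\cdot t+\E H_t\}$. If $t$ is valid, then $\Pr\{H_t\le0\}\ge\frac12$. Integrating \eqref{eq:iso} gives $\E H_t\le1/\sqrt{2\pi}$, so $w\cdot t\ge W-1$. Conversely, let $t$ be arbitrary. The median of a convex function of a Gaussian vector is at most its mean \cite{kwapien}. By \eqref{eq:iso}, $t+\E H_t+z_\alpha$ is valid. Minimizing over $t$ gives the upper bound.

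(b) The majorizing measure theorem \cite{talagrand} states that, for every nonempty index set $T$, the quantities $\E\max_{k\in T}U_k$ and $\inf_\mu\max_{k\in T}I(\mu,k)$ agree up to a universal factor. Here $\mu$ may charge points outside $T$, since moving their mass to nearest points of $T$ costs at most a factor $2$.

Let $t$ be valid, and let $T_j=\{k:t_k\le j\}$ for $j\ge1$. As in (a), $\E\max_{T_j}U_k\le j+1$ when $T_j$ is nonempty. So there is a $\mu_j$ with $I(\mu_j,k)\le Cj$ on $T_j$. The measure $\mu=\sum_j2^{-j}\mu_j$ satisfies $I(\mu,k)\le I(\mu_j,k)+2\sqrt j$, and hence $I(\mu,k)\le C(1+t_k)$ for all $k$. Since $t_k\ge z_\alpha>0$, this gives the lower bound.

Conversely, given $\mu$, let $T_j=\{k:I(\mu,k)\le j\}$. We may assume that $\mu$ has full support. Then $\E\max_{T_j}U_k\le Cj$. For a larger $C$, Gaussian concentration gives $\Pr\{\max_{T_j}U_k>Cj\}\le\alpha2^{-j}$. So $t_k=C(1+I(\mu,k))$ is valid.

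(c) Take $t_k=\sqrt{2\log(1/(\alpha w_k))}$ when $w_k>0$, and $t_k$ large otherwise. A union bound shows that $t$ is valid, which gives the upper bound. Now let $t$ be any valid vector, and put $a_k=e^{-(t_k+1)^2/2}\le\sqrt{2\pi}\,\Pr\{U_k>t_k\}$. Independence gives $\sum_k\Pr\{U_k>t_k\}\le\log2$, so $\sum_ka_k\le2$. For $w_k>0$,
\[
\sqrt{2\log(1/w_k)}\le t_k+1+\sqrt{2a_k/w_k}.
\]
Average with weights $w_k$ and apply Cauchy--Schwarz. \qed

\section{Proofs of Corollaries \ref{cor:price} and \ref{cor:minimax}}

\emph{Corollary \ref{cor:price}.} In (a), Theorem \ref{thm:lower} gives $p(c+C\delta)\ge1-\alpha-C\delta$. By \eqref{eq:iso}, $\Pi_\alpha\le c+C\delta$.

In (b), Theorem \ref{thm:upper} gives the first claim. It also shows that a feasible model is returned with probability at least $1-\alpha-2\delta$. By Theorem \ref{thm:lower}, this probability is at most $p(\Pi_\alpha+C\delta)+C\delta$ for some $P\in\cP$. Nazarov's inequality \cite{nazarov} states that, for $s>0$,
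\[
\Pr\{U\le t\}-\Pr\{U\le t-s\}\le s(\sqrt{2\log K}+2).
\]
Lowering $m$ by $s\sigma$ lowers $\ls\cdot m$ by $sS$. Hence $p(\Pi_\alpha+C\delta)\le p(\Pi_\alpha-\delta)+C\sqrt\delta/S\le1-\alpha+C\sqrt\delta/S$. \qed

\medskip
\emph{Corollary \ref{cor:minimax}.} For $P\in\cP$, the rescaled excess risk and the premium differ by a centered variable of variance at most $(S+\delta)^2$. By Chebyshev's inequality, this difference exceeds $C(S+\delta)$ in absolute value with probability at most $\frac14\min\{\alpha,\frac12-\alpha\}$.

Running Algorithm \ref{alg} at level $\alpha/2$ therefore gives $e^\star\le\Pi_{\alpha/2}+C(S+\delta)$. Conversely, if $e$ is attainable, Theorem \ref{thm:lower} gives $p(e+C(S+\delta))>\frac12$. Thus $e\ge\Pi_{1/2}-C(S+\delta)$. Apply Theorem \ref{thm:transport}(a) to both bounds. \qed

\section{Proofs of Propositions \ref{prop:news} and \ref{prop:quota}}

In both examples we take $\Sigma=\Cov_Pg(\ts;Z)$. Below, $c$ is a positive constant depending only on $\beta$.

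\medskip
\emph{Proposition \ref{prop:news}.} We have $G_k'(\theta_k)=-\Pr\{Z_k>\theta_k\}$ and $G_k''\in[\beta,1/\beta]$. So $\ts$ minimizes $L(\cdot,\ls)$, $\Delta(\ls)=0$, and $c_k\le\ls_k\le c_k/\beta^2$. Moreover,
\[
\Gamma(\theta)/\sqrt n\ge\tfrac\beta2\textstyle\sum_k\ls_k(\theta_k-\ts_k)^2\ge\frac\beta4R(\theta).
\]
Write $\lambda_k=\ls_k(1+t_k)$, and evaluate $L(\cdot,\lambda)$ at $\theta_k=\ts_k+\beta^3t_k/(1+|t_k|)$. Taylor's formula and Cauchy--Schwarz give, for $\lambda\in\Lambda$,
\[
\frac{\Delta(\lambda)}{\sqrt n}\ge\frac{\beta^3}2\sum_k\frac{c_kt_k^2}{1+|t_k|}\ge c\|\lambda-\ls\|_1^2.
\]
Thus $x(\lambda)\le Cn^{-1/4}(1+\Delta(\lambda))$. Finally, each class in (i) is a $1$-Lipschitz image of $[0,1]$. \qed

\medskip
\emph{Proposition \ref{prop:quota}.} Put $H_\lambda(a)=\sum_k\lambda_k\mathbf1\{a\le t_k\}$. Then
\[
L(\theta,\lambda)=\Pr\{Y=1\}+\textstyle\sum_k\lambda_ke(t_k)+\E\big[\theta(X)\{s(X)-H_\lambda(A)\}\big],
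\]
and we take $\ts=\mathbf1\{s<H_{\ls}\}$. The upper bound on the density gives
\[
\Gamma(\theta)/\sqrt n=\E\big[|s-H_{\ls}|\mathbf1\{\theta\ne\ts\}\big]\ge c\,\Pr\{\theta\ne\ts\}^2.
\]
Since $R(\theta)\le2\Pr\{\theta\ne\ts\}$, primal stability follows. The same density bound shows that the plug-in rule $\mathbf1\{\widehat s<H_\lambda\}$ has excess Lagrangian at most $2\|\widehat s-s\|_\infty^2/\beta$. This proves the claim about accuracy.

Up to an affine function, $q(\lambda)$ equals $-\E(H_\lambda(A)-s(X))_+$. Use the lower bound on the density, the bound $0\le H_{\ls}\le1-\beta$, and the optimality of $\ls$. They give $\Delta(\lambda)\ge c\sqrt n\,\|H_\lambda-H_{\ls}\|^2$ on $\Lambda$.

Let $u\in\cU$, so that $|u_k-u_l|\le n^{-1/4}+2|t_k-t_l|^{1/2}$. The function $\tilde u(t)=\min_k\{u_k+n^{1/8}|t-t_k|\}$ is $n^{1/8}$-Lipschitz and satisfies $|\tilde u(t_k)-u_k|\le Cn^{-1/8}$. We have
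\[
\sum_k(\lambda_k-\ls_k)\tilde u(t_k)=\tilde u(\beta)(H_\lambda-H_{\ls})(\beta)+\int_\beta^1\tilde u'(a)(H_\lambda-H_{\ls})(a)\,da.
\]
This is at most $Cn^{1/8}\|H_\lambda-H_{\ls}\|$, because $H_\lambda-H_{\ls}$ is constant on $[0,\beta]$. Hence $x(\lambda)\le Cn^{-1/8}(1+\Delta(\lambda))$.

For (ii), partition by the value of $\ts(X)$ and by intervals of $A$ of length at most $\delta^{10}$. Each $g_k(\ts)$ is constant on all cells outside one such interval. \qed

\end{document}
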